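# SHARP ERROR BOUNDS FOR QUARTET PARAMETER RECOVERY IN THE NONSINGULAR GENERAL MARKOV MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman and Rhodes proved that if every 4-taxon marginal of an $n$-taxon array fits the general Markov model exactly, with nondegenerate parameters, then one tree and one choice of parameters fit all of them. We determine what remains true when each quartet fits the stochastic model only to within $\varepsilon$. We assume that the pairwise marginals have determinants bounded away from zero, but impose no lower bound on edge lengths. Then a single stochastic model fits all quartets to within $O(\varepsilon\log n)$ for two bases, and to within $O(\varepsilon\log n+\min\{n\varepsilon,\sqrt\varepsilon\})$ for three or more. Both bounds, capped at 1, are optimal for all $n\ge4$ and $\varepsilon\le1$, up to factors depending only on the number of bases and the determinant bound. The second term is caused by nonnegativity, and disappears if real parameters are allowed.

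## 1. Introduction

One way to infer a phylogeny for many taxa is to fit a model of sequence mutation to four taxa at a time and then assemble the pieces. This presumes that the pieces belong together. For the general Markov model with $\kappa$ bases, Allman and Rhodes [AR04, Theorem 5] justified the presumption for perfect data. If each quartet marginal of an array $X$ arises from nonsingular parameters with an internal edge of nonzero length, then a unique $n$-taxon tree, with essentially unique parameters, reproduces every quartet marginal. These parameters are stochastic when the quartet parameters are.

Observed frequencies never fit exactly, however, and [AR04] leaves that difficulty aside. Suppose each quartet is within $\varepsilon$ of some model distribution. The fitted quartet trees may now conflict, and small disagreements between parameters may accumulate along the paths of a large tree. How well can a single model fit all the quartets?

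We answer this for arrays whose pairwise marginals have determinant at least $\delta>0$ in absolute value, a quantitative form of nonsingularity. Put
$$
\omega_\kappa(n,\varepsilon)=\begin{cases}\varepsilon\log n,&\kappa=2,\\ \varepsilon\log n+\min\{n\varepsilon,\sqrt\varepsilon\},&\kappa\ge3.\end{cases}
$$
Theorem 8 constructs one stochastic model that fits every quartet to within $\omega_\kappa(n,\varepsilon)$ times a power of $1/\delta$. Nothing is assumed about how short the edges are. Theorem 11 shows that, for fixed $\kappa$ and $\delta<\kappa^{-\kappa}$, the order $\min\{1,\omega_\kappa\}$ cannot be improved. For DNA the worst-case error thus has three regimes. It grows like $n\varepsilon$ until $n$ is about $\varepsilon^{-1/2}$, stays near $\sqrt\varepsilon$ until $\log n$ is about $\varepsilon^{-1/2}$, and then grows like $\varepsilon\log n$ until it is of order 1. Proposition 14 shows that a power of $1/\delta$ is also unavoidable. Theorem 10 treats complex parameters, under bounds on conditioning and edge lengths. At $\varepsilon=0$ these results give back the theorem of Allman and Rhodes.

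The two terms of $\omega_\kappa$ have different origins. Allman and Rhodes compare their theorem with Buneman's 4-point condition for distances [Bun71]. The approximate version of that condition is Gromov's tree approximation theorem [Gro87], which loses a factor $\log n$, and the hyperbolic plane shows this loss to be necessary (see [YG24]). Our first term has the same source, and we borrow Gromov's chaining argument to choose the tree. The second term comes from the matrices. With three bases, a matrix can have a slightly negative entry although its square is stochastic. Each quartet then sees only a small defect, while a stochastic model for the whole tree must correct the defect on every edge.

Work since [AR04] has described the model by equations [AR08, DK09] and inequalities [ZS11, KL12, ART14]. These are criteria for exact membership, as is the earlier local criterion of Semple and Steel for group-valued proximities [SS99]. Error bounds do appear in the literature on learning, for instance [CGG01, MR06] for phylogenies and [BBK21] for fully observed Ising trees. There, however, the guarantee starts from a global model that generates or approximates the data. The existence of such a model is what we must prove, and we know of no earlier quantitative form of the theorem of Allman and Rhodes. Our other borrowed tools are Chang's diagonalization of triads [Cha96] and the comparison of stochastic matrices due to Blackwell and Le Cam [Bla53, LC64].

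## 2. Notation and Terminology

Fix $\kappa\ge2$ and a set $L$ of $n\ge4$ taxa. Trees are unrooted, with leaves labeled by taxa and internal vertices of valence 3. The tree induced by $T$ on $K\subseteq L$ is $T|_K$, and $ab|cd$ is the quartet tree with neighbor pairs $a,b$ and $c,d$. Logarithms are natural, $\mathbf 1$ is the column vector of ones, and $J=\mathbf 1\mathbf 1^T$.

**Definition.** *Parameters* $\mathcal M$ on a tree rooted at $r$ consist of a row vector $\mathbf p$ with $\mathbf p\mathbf 1=1$ and, for each edge $u\to v$ directed away from $r$, a $\kappa\times\kappa$ matrix $M_{uv}$ with $M_{uv}\mathbf 1=\mathbf 1$. They are *complex*, *real* or *stochastic* according as their entries are complex, real or nonnegative. The array $E(\mathcal M)$ is obtained by summing $\mathbf p(i_r)\prod_{u\to v}M_{uv}(i_u,i_v)$ over the bases at the internal vertices.

For a path from $u$ to $v$, $M_{uv}$ denotes the product along it. Put $\mathbf p_v=\mathbf pM_{rv}$ and $D_v=\operatorname{diag}(\mathbf p_v)$. If every $D_v$ is invertible, the parameters are *coherent*, and reversed edges receive the matrices $M_{vu}=D_v^{-1}M_{uv}^TD_u$. Coherent parameters may be rooted anywhere without changing $E(\mathcal M)$, and they induce parameters $\mathcal M|_K$ on $T|_K$ that produce the marginal array on $K$ [AR04, Section 3]. The same holds for all stochastic parameters, by taking conditional probabilities.

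For coherent parameters with invertible matrices, the *length* of the path from $u$ to $v$ is $-\frac12\log|\det(M_{uv}M_{vu})|$. They are *c.i.d.*, in the terminology of [AR04], if this is nonzero for all distinct internal vertices $u,v$.

We write $X_K$ for the marginal of an array $X$ on $K$, and regard $X_{ab}$ as a matrix. Suppose $E=E(\mathcal M)$ with $\mathcal M$ coherent, and the tree induces $ab|cd$ with internal vertices $u,v$. Factorizations such as $E_{ab}=M_{ua}^TD_uM_{ub}$ and $E_{ac}=M_{ua}^TD_uM_{uv}M_{vc}$ give the familiar identities [CF87, Ste94]
$$
\det E_{ac}\det E_{bd}=\det E_{ad}\det E_{bc}=\det(M_{uv}M_{vu})\det E_{ab}\det E_{cd}. \tag{1}
$$
By continuity, the first equality holds for all complex parameters.

For arrays, $\|X\|_1$ is the sum of the absolute values of the entries, and
$$
\operatorname{dist}(X,Y)=\max_{|Q|=4}\|X_Q-Y_Q\|_1 .
$$
For matrices, $\|A\|$ is the largest $\ell_1$ norm of a row. This norm is submultiplicative and equals 1 on stochastic matrices. Changing one row at a time gives
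$$
|\det A-\det B|\le\kappa\|A-B\|\qquad\text{if }\|A\|,\|B\|\le1. \tag{2}
$$

**Definition.** An array $X$ is *$\delta$-regular* if $|\det X_{ab}|\ge\delta>0$ for all distinct taxa $a,b$.

When the $X_{ab}$ are probability distributions, necessarily $\delta\le\kappa^{-\kappa}$, since $|\det X_{ab}|$ is at most the product of the row sums.

## 3. Tame Parameters, Positions, and Deficiency

Constants will be measured by a number $\Lambda\ge2$, which is $1/\delta$ whenever a $\delta$-regular array is under discussion. We write $O(t)$ for a quantity of norm at most $\Lambda^kt$, where $k$ depends only on $\kappa$. We call $t\ge0$ *small* if $t\le\Lambda^{-k}$ for a sufficiently large such $k$. In a lemma, the exponents in the conclusion may depend on those in the hypothesis. No exponent depends on $n$ or $\varepsilon$.

**Definition.** A matrix is *tame* if it and its inverse are $O(1)$. Parameters are *tame* if they are coherent and all $D_v$ and all path products $M_{uv}$ are tame.

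Small perturbations of tame matrices are tame, and $A^{-1}-B^{-1}=O(\|A-B\|)$ for tame $A,B$. Tameness passes to induced parameters.

It is easier to control products from the root than individual edge matrices.

**Definition.** Let the root $r$ be a leaf. The *position* of a vertex $v$ is $A_v=M_{rv}$, with $A_r=I$. The last vertex common to the paths from $r$ to $u$ and to $v$ is $u\wedge v$. For matrices $A,B$, let
$$
\rho(A,B)=\min_P\|AP-B\|,
$$
where $P$ ranges over permutation matrices.

The function $\rho$ is a pseudometric. Any invertible matrices $A_v$ with row sums 1 and $A_r=I$ are the positions for the edge matrices
$$
M_{uv}=A_u^{-1}A_v. \tag{3}
$$
Replacing $A_v$ by $A_vP$ at an internal vertex only renames the bases there, and leaves $E(\mathcal M)$ unchanged. To check that parameters are tame it suffices to check all $D_v$ and $A_v$, because $M_{uv}=D_u^{-1}(A_w^{-1}A_u)^TD_wA_w^{-1}A_v$ for $w=u\wedge v$.

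**Lemma 1.** *(a) If $\mathbf p$ is a probability vector, $D_r$ is tame, and all positions are stochastic and tame, then the parameters are tame. This applies to all stochastic parameters with $|\det E(\mathcal M)_{ra}|\ge1/(2\Lambda)$ for every leaf $a\ne r$.*

*(b) Consider two sets of parameters on the same tree with at most four leaves, with tame positions and root vectors of size $O(1)$. Suppose the root vectors and the leaf positions differ by $O(\eta)$, and corresponding internal positions are at $\rho$-distance $O(\eta)$. Then, after renaming bases at internal vertices, the edge matrices differ by $O(\eta)$. Hence so do the arrays.*

*Proof.* (a) Each column of $A_v$ has an entry at least $1/\|A_v^{-1}\|$, so $D_v=\operatorname{diag}(\mathbf pA_v)$ is tame. For the second assertion, let $v$ lie on the path from $r$ to $a$. Each factor of $E(\mathcal M)_{ra}=D_rA_vM_{va}$ has determinant at most 1 in absolute value, and hence at least $1/(2\Lambda)$. Cramer's rule shows that each is tame.

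(b) Use (3), and the fact that the array is a polynomial of bounded degree in the parameters. □

The next lemma is a converse for triads. Stability results of this kind are known [MR06, BCV14]. We include a short proof based on Chang's method.

**Lemma 2.** *Let $\mathcal M,\mathcal M'$ be tame parameters on the tree with leaves $r,a,b$, and let $A,A'$ be the positions of its center. If $\|E(\mathcal M)-E(\mathcal M')\|_1\le\eta$, then $\rho(A,A')=O(\eta)$.*

*Proof.* We may assume $\eta$ is small. Let $B,C$ be the matrices on the edges to $a,b$. Contracting the index of $a$ in $E(\mathcal M)$ with a vector $x$ gives $Y(x)=D_rA\operatorname{diag}(Bx)C$. Thus $Y(\mathbf 1)$ is tame, and
$$
Y(\mathbf 1)^{-1}Y(x)=C^{-1}\operatorname{diag}(Bx)C .
$$
The same holds with primes. Take $x=B^{-1}e_s$, where $e_s$ is a standard basis vector, and put $U=B'B^{-1}$. Then
$$
C^{-1}\operatorname{diag}(e_s)C=C'^{-1}\operatorname{diag}(Ue_s)C'+O(\eta).
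$$
The left side is idempotent with trace 1. So every entry $u$ of $U$ satisfies $u^2-u=O(\eta)$, and every column of $U$ sums to $1+O(\eta)$. Also $U\mathbf 1=\mathbf 1$. Each entry is therefore within $O(\eta)$ of 0 or 1, and rounding gives a permutation matrix $P$ with $B'=PB+O(\eta)$.

The marginals on $\{r\}$ and $\{r,a\}$ give $AB=A'B'+O(\eta)$. Hence $A=A'P+O(\eta)$. □

**Proposition 3.** *Let $\mathcal M,\mathcal M'$ be tame parameters on two trees with leaves $r,a,b,c$, both rooted at $r$. If their marginals on the three triads containing $r$ differ by $O(\eta)$, then $\|E(\mathcal M)-E(\mathcal M')\|_1=O(\eta)$.*

*If the trees are equal, the parameters differ by $O(\eta)$ after renaming internal bases. If they are different, both internal edge matrices are within $O(\eta)$ of permutation matrices.*

*Proof.* The root vectors and the leaf positions $A_x=D_r^{-1}E(\mathcal M)_{rx}$ agree to within $O(\eta)$. By Lemma 2, $\rho(A_{x\wedge y},A'_{x\wedge y})=O(\eta)$ for distinct $x,y\in\{a,b,c\}$, each meet being taken in its own tree. If the trees are equal, Lemma 1(b) applies.

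Otherwise we may suppose they are $ab|cr$ and $ac|br$. Then $A_{a\wedge c}=A_{b\wedge c}$ and $A'_{a\wedge b}=A'_{b\wedge c}$, so all four internal positions are at $\rho$-distance $O(\eta)$ from $A_{b\wedge c}$. With (3), this proves the last assertion. Replace all four by $A_{b\wedge c}$, which changes each array by $O(\eta)$. Both internal edges now carry $I$, so the choice of tree no longer affects the arrays, and Lemma 1(b) applies again. □

Positions in a stochastic model are ordered: a descendant's position is its ancestor's times a stochastic matrix. Le Cam's deficiency measures the failure of this relation.

**Definition.** For stochastic matrices $A,B$, the *deficiency* and the *height* are
$$
\Delta(A,B)=\min_{N\text{ stochastic}}\|AN-B\|,\qquad h(A)=1-|\det A|\in[0,1].
$$

Clearly $\Delta\le\rho$. Composing stochastic matrices gives $\Delta(A,C)\le\Delta(A,B)+\Delta(B,C)$.

**Lemma 4.** *Let $A,B$ be stochastic, with $A$ tame. Then*

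*(a) $h(A)\le h(B)+\kappa\Delta(A,B)$;*

*(b) $\rho(A,B)=O\big(\Delta(A,B)+\max\{h(B)-h(A),0\}\big)$.*

*Proof.* Let $N$ attain $\Delta=\Delta(A,B)$. By (2),
$$
|\det A|\ge|\det A|\,|\det N|\ge|\det B|-\kappa\Delta .
$$
This proves (a), and shows that $t=h(N)$ is at most $(h(B)-h(A)+\kappa\Delta)/|\det A|$.

Since $\rho(A,B)\le\rho(I,N)+\Delta$, it remains to show that $\rho(I,N)\le10\kappa t$. This is trivial if $t\ge1/(5\kappa)$, so assume otherwise. The rows of $N$ have Euclidean norm at most 1, so Hadamard's inequality gives, for every $i$,
$$
(1-t)^2\le\sum_jN(i,j)^2\le\max_jN(i,j).
$$
Let $P$ have a single 1 in each row, placed at a largest entry of that row of $N$, and zeros elsewhere. Then $\|N-P\|\le4t$. By (2), $|\det P|\ge1-t-4\kappa t>0$, so $P$ is a permutation matrix. □

## 4. Quartets and Approximate Parameter Recovery

**Definition.** An array $X$ has *Property (P4,$\varepsilon$)* if, for every quartet $Q$, the marginal $X_Q$ is a probability distribution and there are a tree $T_Q$ and stochastic parameters $\mathcal M_Q$ on it with $\|X_Q-E(\mathcal M_Q)\|_1\le\varepsilon$.

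If $X$ is also $\delta$-regular and $\varepsilon$ is small, then the $\mathcal M_Q$ are tame, by (2) and Lemma 1(a).

Our first step needs only this consequence. So, through Lemma 5, suppose merely that the entries of $X$ sum to 1, that $\varepsilon$ is small, and that each $X_Q$ is within $\varepsilon$ of $E(\mathcal M_Q)$ for tame complex parameters $\mathcal M_Q$.

Fix a taxon $r$, and root at $r$ every tree that contains it. Put
$$
L'=L\smallsetminus\{r\},\qquad \mathbf p=X_r,\qquad G_a=\operatorname{diag}(\mathbf p)^{-1}X_{ra}\quad(a\in L').
$$
For each pair $\{a,b\}\subseteq L'$, choose one quartet containing $r,a,b$, and let $G_{ab}=G_{ba}$ be the position of $a\wedge b$ in its parameters. For *every* quartet $Q\supseteq\{r,a,b\}$, the positions $A^Q_v$ of $\mathcal M_Q$ then satisfy
$$
A^Q_a=G_a+O(\varepsilon),\qquad\rho(A^Q_{a\wedge b},G_{ab})=O(\varepsilon). \tag{4}
$$
The first estimate comes from the marginal on $\{r,a\}$, and the second from Lemma 2. All $G_a$ and $G_{ab}$ are tame, with row sums 1.

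**Lemma 5.** *Let $\mathcal M$ be tame parameters on an $n$-taxon tree, with root vector $\mathbf p$. If $\|A_a-G_a\|\le\eta$ and $\rho(A_{a\wedge b},G_{ab})\le\eta$ for all distinct $a,b\in L'$, then $\operatorname{dist}(X,E(\mathcal M))=O(\varepsilon+\eta)$.*

*Proof.* By (4) and Lemma 1(b), $E(\mathcal M)$ and $X$ agree to within $O(\varepsilon+\eta)$ on each triad containing $r$. Proposition 3, applied to $\mathcal M|_Q$ and $\mathcal M_Q$, extends this to each quartet $Q$ containing $r$. Every triad lies in such a quartet, so the agreement holds on all triads. For any remaining quartet, root both models at one of its leaves and apply Proposition 3 once more. □

We return to the stochastic setting and choose the tree. It is important that no factor $\log n$ appears in part (a) below. Otherwise our final bound would contain $\sqrt{\varepsilon\log n}$, which is not optimal.

**Proposition 6.** *Let $X$ be $\delta$-regular with Property (P4,$\varepsilon$), where $\varepsilon$ is small. There are an $n$-taxon tree $T$ and tame stochastic matrices $H_v$ at its vertices, with $H_r=I$ and $H_a=G_a$ for $a\in L'$, such that*

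*(a) $\Delta(H_u,H_v)=O(\varepsilon)$ whenever $u$ is an ancestor of $v$;*

*(b) $\rho(H_{a\wedge b},G_{ab})=O(\varepsilon\log n)$ for all distinct $a,b\in L'$.*

*Proof.* The matrices $G_a$ and $G_{ab}$ are now stochastic. Let $a,b,c\in L'$ be distinct, and consider $T_Q$ for $Q=\{r,a,b,c\}$, counting each vertex as its own ancestor. There, $a\wedge b$ is an ancestor of $a$. One of $a\wedge b$ and $a\wedge c$ is an ancestor of the other, and one of $a\wedge c$ and $b\wedge c$ is an ancestor of $a\wedge b$. In $\mathcal M_Q$ the deficiency from an ancestor's position to a descendant's is zero. So (4) gives
$$
\Delta(G_{ab},G_a)=O(\varepsilon), \tag{5}
$$
$$
\min\{\Delta(G_{ab},G_{ac}),\,\Delta(G_{ac},G_{ab})\}=O(\varepsilon), \tag{6}
$$
$$
\min\{\Delta(G_{ac},G_{ab}),\,\Delta(G_{bc},G_{ab})\}=O(\varepsilon). \tag{7}
$$

Write $h_{ab}=h(G_{ab})$. By (7) and Lemma 4(a), there is $\varepsilon'=O(\varepsilon)$ such that always $h_{ab}\ge\min\{h_{ac},h_{bc}\}-\varepsilon'$. As in Gromov's argument, repeated bisection of a sequence of distinct taxa $a_0,\dots,a_m$ gives
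$$
h_{a_0a_m}\ge\min_ih_{a_{i-1}a_i}-\varepsilon'\lceil\log_2m\rceil. \tag{8}
$$

For $S\subseteq L'$ with $|S|\ge2$, let $H_S$ be a matrix of least height among the $G_{cd}$ with $c,d\in S$. Let $t$ be the largest number for which the pairs with $h_{ab}\ge t$ form a connected graph on $S$. By (8), $h(H_S)\ge t-\varepsilon'\lceil\log_2n\rceil$. The pairs with $h_{ab}>t$ form a disconnected graph, so $S$ splits into nonempty sets $S_1,S_2$ with
$$
h_{ab}\le t\le h(H_S)+O(\varepsilon\log n)\qquad(a\in S_1,\ b\in S_2). \tag{9}
$$
Starting from $L'$, split recursively until only singletons remain. Join each set to its two parts, and join $r$ to $L'$. This defines $T$ and the matrices at its internal vertices.

We claim that
$$
\Delta(H_S,G_{ab})=O(\varepsilon)\qquad\text{for all distinct }a,b\in S. \tag{10}
$$
Let $H_S=G_{cd}$, and first take $a\in S\smallsetminus\{c,d\}$. By (6), either $\Delta(G_{cd},G_{ca})$ or $\Delta(G_{ca},G_{cd})$ is $O(\varepsilon)$. In the second case, since $h_{cd}\le h_{ca}$, Lemma 4(b) gives $\rho(G_{ca},G_{cd})=O(\varepsilon)$. Thus (10) holds for every pair containing $c$. For the other pairs it follows from (7) and the triangle inequality.

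Part (a) now follows from (10), (5), and $\Delta(I,H_v)=0$. Part (b) follows from (9), (10), and Lemma 4(b). □

The edge matrices $H_u^{-1}H_v$ may have negative entries. We next remove them.

**Proposition 7.** *Let tame stochastic matrices $H_v$ be given at the vertices of an $n$-taxon tree rooted at a leaf $r$. Suppose $H_r=I$, and $\Delta(H_u,H_v)\le\eta$ whenever $u$ is an ancestor of $v$, where $\eta$ is small. Put $\zeta=\eta$ if $\kappa=2$, and $\zeta=\min\{n\eta,\sqrt\eta\}$ otherwise. Then there are stochastic edge matrices whose positions satisfy $\rho(A_v,H_v)=O(\zeta)$ at all vertices and $A_a=H_a+O(\zeta)$ at all leaves.*

*Proof.* It suffices to obtain the bound on $\rho$, since the matrix on the edge into a leaf may afterwards be multiplied by a permutation.

Suppose first that $\kappa\ge3$, and fix $\tau\ge0$. Mark $r$, and proceed away from it. If $u$ is the nearest marked proper ancestor of $v$, mark $v$ exactly when $h(H_v)>h(H_u)+\tau$. In that case put on the edge into $v$ a stochastic matrix $N$ with $\|H_uN-H_v\|\le\eta$. Otherwise put $I$ on that edge.

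If $v$ is marked, then $A_v=A_uN$, so
$$
\|A_v-H_v\|\le\|A_u-H_u\|+\eta .
$$
If $v$ is unmarked, then $A_v=A_u$, and $\rho(H_u,H_v)=O(\eta+\tau)$ by Lemma 4(b). Heights lie in $[0,1]$, so a path from $r$ contains at most $\min\{n,1/\tau\}$ marked vertices besides $r$. Therefore
$$
\rho(A_v,H_v)=O\big(\eta\min\{n,1/\tau\}+\eta+\tau\big)
$$
for every $v$. Take the better of $\tau=0$ and $\tau=\sqrt\eta$.

Now let $\kappa=2$. Up to the order of its columns, a nonsingular stochastic matrix $H$ is uniquely of the form
$$
A[x,y]=\begin{pmatrix}\lambda x&\mu y\\ \lambda(1-x)&\mu(1-y)\end{pmatrix},\qquad\lambda=\frac{2y-1}{y-x},\quad\mu=\frac{1-2x}{y-x}, \tag{11}
$$
with $0\le x<\frac12<y\le1$, and every such pair $x,y$ occurs. Call $R(H)=[x,y]$ its interval. Since $|\det H|=\lambda\mu(y-x)$ and $\lambda+\mu=2$, the reciprocals of $\lambda$, $\mu$ and $y-x$ are $O(1)$ when $H$ is tame.

The nonnegative combinations of the columns of $H$ are the nonnegative multiples of the vectors $(z,1-z)^T$ with $z\in R(H)$. This has two consequences. First, if $R(H')\subseteq R(H)$, then $H^{-1}H'$ is stochastic. Second, if $H'$ is tame and $\|HN-H'\|\le\eta$ with $N$ stochastic, then normalizing the columns of $HN$ and $H'$ shows that both endpoints of $R(H')$ are within $O(\eta)$ of $R(H)$.

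Let $R_v$ be the union of the intervals $R(H_w)$ over $w=v$ and all descendants $w$ of $v$. It is an interval, as each of them contains $\frac12$. By the second consequence, its endpoints are within $O(\eta)$ of those of $R(H_v)$. For $v\ne r$, let $A_v$ be the matrix (11) with interval $R_v$. Then $\rho(A_v,H_v)=O(\eta)$. The intervals $R_v$ shrink along paths from the root, and $R(I)=[0,1]$, so the edge matrices (3) are stochastic. □

We can now state the main result.

**Theorem 8.** *For each $\kappa\ge2$ there is a constant $k$ with the following property. Let $X$ be a $\delta$-regular array on $n\ge4$ taxa with Property (P4,$\varepsilon$), where $0\le\varepsilon\le1$. Then there is an $n$-taxon tree $T$ carrying*

*(a) stochastic parameters $\mathcal M$ with $\operatorname{dist}(X,E(\mathcal M))\le\delta^{-k}\,\omega_\kappa(n,\varepsilon)$, and*

*(b) real parameters $\mathcal M'$ with $\operatorname{dist}(X,E(\mathcal M'))\le\delta^{-k}\,\varepsilon\log n$.*

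*If the fit to within $\varepsilon$ is assumed only for the quartets containing one fixed taxon, the same bounds hold on those quartets.*

Agreement of the arrays forces agreement of the parameters.

**Corollary 9.** *For a suitable $k=k(\kappa)$, let $X$ be $\delta$-regular with Property (P4,$\varepsilon$). Let $\mathcal M$ be any stochastic parameters on a tree $T$ with $\operatorname{dist}(X,E(\mathcal M))\le\eta$, where $\varepsilon+\eta\le\delta^k$. Then for each quartet $Q$, rooted at any of its leaves, one of the following holds:*

*(i) $T|_Q=T_Q$, and $\mathcal M|_Q$ is within $\delta^{-k}(\varepsilon+\eta)$ of $\mathcal M_Q$ after renaming internal bases;*

*(ii) the internal edge matrices of both are within $\delta^{-k}(\varepsilon+\eta)$ of permutation matrices.*

When $\varepsilon=\eta=0$ and the $\mathcal M_Q$ are c.i.d., (ii) is impossible. A tree is determined by its quartets, and parameters by their root vector and positions. We thus recover the stochastic case of [AR04, Theorem 5], including uniqueness.

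*Proof of Theorem 8 and Corollary 9.* We may assume $\varepsilon$ is small. Otherwise, for large $k$, both bounds exceed 2 and any stochastic parameters will do. Take $T$ and $H_v$ from Proposition 6.

Let $\mathcal M'$ have root vector $\mathbf p$ and positions $H_v$. It is tame by Lemma 1(a), so (b) follows from Proposition 6(b) and Lemma 5.

For (a), apply Proposition 7 with $\eta=O(\varepsilon)$, and again use the root vector $\mathbf p$. Since $\zeta$ is small, the resulting positions are tame, and hence so is $\mathcal M$. Moreover,
$$
A_a=G_a+O(\zeta),\qquad\rho(A_{a\wedge b},G_{ab})=O(\varepsilon\log n+\zeta).
$$
As $\varepsilon\log n+\zeta=O(\omega_\kappa(n,\varepsilon))$, Lemma 5 gives (a).

Quartets not containing $r$ were used only in the last step of Lemma 5, to bound the error on those same quartets. This proves the final assertion of the theorem.

In the corollary, $\mathcal M$ and the $\mathcal M_Q$ are tame by (2) and Lemma 1(a), so Proposition 3 applies. □

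## 5. Complex Parameters

The theorem of Allman and Rhodes also covers complex parameters, for which positions have no order. Here we keep a quantitative form of their condition on edge lengths. The error then does not depend on $n$.

We use two published facts. First, let $f$ be a real symmetric function on pairs of taxa, and suppose that for each quartet at least two of the sums
$$
f(a,b)+f(c,d),\qquad f(a,c)+f(b,d),\qquad f(a,d)+f(b,c)
$$
are equal. Then $f$ is the path-length function of a possibly unresolved tree with real edge weights [BS95]. Second, suppose a tree $T_Q$ is given for every quartet, and those within any five taxa are induced by a common tree. Then a unique $n$-taxon tree induces them all [BD86].

**Theorem 10.** *For each $\kappa$ there is a constant $k$ with the following property. Let $\Lambda\ge2$, and let $X$ be a complex array whose entries sum to 1. Suppose each quartet $Q$ has a tree $T_Q$ and coherent parameters $\mathcal M_Q$ such that*

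*(i) $\|X_Q-E(\mathcal M_Q)\|_1\le\varepsilon$;*

*(ii) the edge matrices, the matrices $D_v$, and their inverses have norm at most $\Lambda$;*

*(iii) the length $\ell_Q$ of the internal edge satisfies $|\ell_Q|>\Lambda^k\varepsilon$.*

*Then a unique tree $T$ induces all the $T_Q$, and it carries c.i.d. parameters $\mathcal M$ with $\operatorname{dist}(X,E(\mathcal M))\le\Lambda^k\varepsilon$. Each $\mathcal M|_Q$ is within $\Lambda^k\varepsilon$ of $\mathcal M_Q$ after renaming internal bases.*

*Proof.* By (ii), the $\mathcal M_Q$ are tame and $\ell_Q=O(1)$. So (iii) makes $\varepsilon$ small when $k$ is large. Put $f(a,b)=-\log|\det X_{ab}|$. If $T_Q=ab|cd$, then (1) gives
$$
\begin{aligned}
f(a,c)+f(b,d)-f(a,d)-f(b,c)&=O(\varepsilon),\\
f(a,c)+f(b,d)-f(a,b)-f(c,d)&=2\ell_Q+O(\varepsilon).
\end{aligned}
$$

Fix five taxa. The first relation, for their five quartets, says that $f$ satisfies to within $O(\varepsilon)$ one of finitely many homogeneous linear systems in ten unknowns. So $f$ is within $O(\varepsilon)$ of an exact solution $f'$, which is the path-length function of a tree. For large $k$, the second relation and (iii) show that $f'(a,b)+f'(c,d)$ differs from the other two sums. That tree therefore induces each of the five $T_Q$. Hence $T$ exists and is unique.

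Define $\mathbf p$, $G_a$ and $G_{ab}$ as in Section 4. Let $v$ be an internal vertex of $T$, with $a$ below one child of $v$ and distinct $b,b'$ below the other. Then $a\wedge b=a\wedge b'$ in $T_{\{r,a,b,b'\}}$, so $\rho(G_{ab},G_{ab'})=O(\varepsilon)$ by (4). Any two pairs with meet $v$ are connected by at most two such changes.

Let $A_v=G_{ab}$ for one pair with meet $v$, let $A_a=G_a$, and define $\mathcal M$ by (3) with root vector $\mathbf p$. Each $\mathbf pA_v$ is within $O(\varepsilon)$ of a vertex distribution of some $\mathcal M_Q$, so $\mathcal M$ is tame. Lemma 5 and Proposition 3 give the two estimates.

Finally, any two internal vertices of $T$ are the internal vertices of some $T|_Q$. By (1), the path between them has length $\ell_Q+O(\varepsilon)$ in $\mathcal M$, which is nonzero for large $k$. □

At $\varepsilon=0$, any family of c.i.d. quartet parameters satisfies (ii) and (iii) for some $\Lambda$. This gives the complex case of [AR04, Theorem 5].

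## 6. Arrays Far from Every Tree

We now show that the dependence on $n$ and $\varepsilon$ in Theorem 8 is the true one. The examples are probability distributions on all $n$ taxa.

**Theorem 11.** *Fix $\kappa\ge2$ and $0<\delta<\kappa^{-\kappa}$. There is $\beta>0$ such that, for all $n\ge4$ and $0<\varepsilon\le1$, some $\delta$-regular probability distribution $X$ with Property (P4,$\varepsilon$) satisfies*
$$
\operatorname{dist}(X,E(\mathcal M))\ge\beta\min\{1,\omega_\kappa(n,\varepsilon)\}
$$
*for all stochastic parameters $\mathcal M$ on all $n$-taxon trees.*

This follows by taking the better of the next two constructions. In both, $\kappa,\delta,n,\varepsilon$ are as in the theorem, and $\beta>0$ depends only on $\kappa$ and $\delta$. The first also shows that Theorem 8(b) is optimal. It uses a group-based model on a system of splits, as in [Bry05], with weights taken from the invariant measure on geodesics of the hyperbolic plane.

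**Proposition 12.** *There is a $\delta$-regular probability distribution $X$ with Property (P4,$\varepsilon$) such that $\operatorname{dist}(X,E(\mathcal M))\ge\beta\min\{1,\varepsilon\log n\}$ for all complex parameters on all trees.*

*Proof.* Let $L=\{1,\dots,n\}$ and identify the bases with $\mathbb Z/\kappa$. Put $\theta=\alpha\min\{\varepsilon,1/\log n\}$, where $0<\alpha\le\frac12$ will be fixed below. Give the real intervals $(s,t)$ with $t-s\ge1$ the measure $\theta(t-s)^{-2}\,ds\,dt$. The intervals containing exactly one of two taxa $a,b$ have measure
$$
W(a,b)=\theta\int_1^\infty\frac{2\min\{\ell,|a-b|\}}{\ell^2}\,d\ell=2\theta\,(1+\log|a-b|).
$$
In particular, for each nonempty proper $S\subset L$, the intervals meeting $L$ in exactly $S$ have finite measure $w_S$.

Independently for each $S$, set $\xi_S=0$ with probability $e^{-w_S}$, and otherwise draw $\xi_S$ uniformly from $\mathbb Z/\kappa$. Let $\xi_0$ be uniform and independent of these. Give taxon $a$ the base $\xi_0+\sum_{S\ni a}\xi_S$, and let $X$ be the joint distribution. With $q=e^{-W(a,b)}$,
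$$
X_{ab}=\frac1\kappa\Big(qI+\frac{1-q}{\kappa}J\Big),\qquad\det X_{ab}=\kappa^{-\kappa}q^{\kappa-1}. \tag{12}
$$
Since $W(a,b)\le4\alpha$, we can fix $\alpha=\alpha(\kappa,\delta)$ so that $X$ is $\delta$-regular.

Consider a quartet $a<b<c<d$. No interval separates $\{a,c\}$ from $\{b,d\}$. An interval containing two taxa automatically has length at least 1. Direct integration therefore shows that the intervals inducing $ad|bc$ and $ab|cd$ have measures
$$
\theta\log\frac{(c-a)(d-b)}{(c-b)(d-a)}\qquad\text{and}\qquad\theta\log\frac{(c-a)(d-b)}{(b-a)(d-c)},
$$
respectively. The two denominators sum to the common numerator, so one of these measures is at most $\theta\log2$. Setting the corresponding $\xi_S$ to zero changes the quartet distribution by at most $2\theta\log2\le\varepsilon$.

After this, every remaining $S$ of positive weight that separates the quartet does so along an edge of one fixed quartet tree. The base at $a$ is uniform and independent of the $\xi_S$, and the other bases arise from it by adding independent increments along the edges of that tree. This is a stochastic model, so (P4,$\varepsilon$) holds.

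Now let $\mathcal M$ be complex parameters on a tree $T$, and put $\eta=\operatorname{dist}(X,E(\mathcal M))$. We may assume $\eta$ is small. Then $\log|\det E(\mathcal M)_{xy}|=\log\det X_{xy}+O(\eta)$ for all pairs. If $T$ induces $ab|cd$, with the four taxa now in any order, (1) and (12) give
$$
\theta\,\Big|\log\frac{|a-c|\,|b-d|}{|a-d|\,|b-c|}\Big|=O(\eta). \tag{13}
$$

Suppose $n\ge36^2$. Some edge of $T$ has at least $n/3$ taxa on each side. Choose $a,c$ on opposite sides with $|a-c|=1$. There is $b$ on the side of $a$ with $|b-c|\ge n/6$, and $d$ on the side of $c$ with $|a-d|\ge n/6$. These four taxa are distinct, and the ratio in (13) is at most $36/n\le n^{-1/2}$.

If $n<36^2$, use the quartet $\{1,2,3,4\}$. Its three pairings give the products $1,3,4$, so the absolute value in (13) is at least $\log(4/3)$.

In both cases $\theta\log n=O(\eta)$, as required. □

**Proposition 13.** *If $\kappa\ge3$, there is a $\delta$-regular probability distribution $X$ with Property (P4,$\varepsilon$) that arises exactly from real parameters, but satisfies $\operatorname{dist}(X,E(\mathcal M))\ge\beta\min\{n\varepsilon,\sqrt\varepsilon\}$ for all stochastic parameters on all trees.*

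*Proof.* Let $m\ge2$ be the largest even integer not exceeding $\min\{n-1,2/\sqrt\varepsilon\}$. For a constant $0<\alpha\le\frac12$ to be fixed below, put
$$
t=\frac\alpha m,\qquad\gamma=\frac{\alpha^3\varepsilon}{8\kappa}.
$$
Then
$$
2\gamma\le\frac{\alpha t^2}{\kappa},\qquad\frac{\alpha^3}{32\kappa}\min\{n\varepsilon,\sqrt\varepsilon\}\le m\gamma\le t. \tag{14}
$$
Define
$$
N=\begin{pmatrix}1-t+\gamma&t&-\gamma\\0&1-t&t\\0&0&1\end{pmatrix}\oplus I_{\kappa-3},\qquad K=(1-\alpha)I+\frac\alpha\kappa J .
$$
Take a path $r=v_0,v_1,\dots,v_m=z$ between two taxa, with $N$ on each edge and the uniform distribution at $r$. For $0<i<m$, attach a taxon $a_i$ to $v_i$ by an edge carrying $K$. Make the other $n-m-1$ taxa copies of $r$, by attaching them at the start of the first edge with identity matrices. Let $X$ be the array of these real parameters.

*The array is a probability distribution.* Let $\Theta$ be diagonal with entries in $[\alpha/\kappa,1]$. The negative entry of $N$ contributes only to the $(1,3)$ entry of $N\Theta N$, and by (14) that entry is
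$$
t^2\Theta_{22}-\gamma\big((1-t+\gamma)\Theta_{11}+\Theta_{33}\big)\ge\alpha t^2/\kappa-2\gamma\ge0 .
$$
So $N\Theta N$ is nonnegative. Each entry of $X$ is either zero or $1/\kappa$ times an entry of
$$
(N\Theta_1N)\,\Theta_2\,(N\Theta_3N)\cdots(N\Theta_{m-1}N),
$$
where the diagonal of each $\Theta_i$ is a column of $K$. Hence $X$ is nonnegative, and its entries sum to 1.

*Property (P4,$\varepsilon$) holds.* Taking $\Theta=I$ shows that $N^2$ is stochastic. Also $N$ is within $2\gamma$ of a stochastic matrix, so the same is true of every $N^j$ and $N^jK$. The tree induced on $Q\cup\{r\}$ has at most seven edges, each carrying such a matrix. Replacing them by stochastic matrices changes the array by at most $(1+2\gamma)^7-1\le28\gamma\le\varepsilon$. Now marginalize to $Q$.

*The array is regular.* We have $\|N-I\|=2t$. Thus $\|N^j-I\|\le e^{2\alpha}-1$ for $j\le m$, and $\|K-I\|\le2\alpha$. As $\alpha\to0$, all positions tend to $I$ and all $X_{ab}$ tend to $I/\kappa$, uniformly in $n$ and $\varepsilon$. Fix $\alpha=\alpha(\kappa,\delta)$ so that $X$ is $\delta$-regular and its parameters are tame.

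*No stochastic model is close.* Let $\mathcal M$ be stochastic parameters on any tree $T$, rooted at $r$, and put $\eta=\operatorname{dist}(X,E(\mathcal M))$. By (14) it suffices to show $m\gamma=O(\eta)$, and for this we may assume that $\eta/t$ is small. Then $\mathcal M$ is tame by Lemma 1(a).

In $T$, put $w_0=r$, $w_m=z$, and $w_i=a_i\wedge z$ for $0<i<m$. After permuting its columns, the position of $w_i$ is a matrix
$$
B_i=N^i(I+Z_i),\qquad Z_i=O(\eta).
$$
For $0<i<m$ this follows from Lemma 2 on the triad $\{r,a_i,z\}$. For $i=m$ it follows from the marginal on $\{r,z\}$, and for $i=0$ it is trivial.

Since $(1-t)^2\le\det N\le1-t$, we have $\det N^i\ge(1-\alpha)^2\ge\frac14$ for $i\le m$, and $\det N^{i-1}-\det N^i\ge t/4$. As $\eta/t$ is small, $|\det B_i|$ is strictly decreasing in $i$. All $w_i$ lie on the path from $r$ to $z$, along which the absolute determinant of the position cannot increase. They therefore occur in the order $w_0,\dots,w_m$, and each $B_{i-1}^{-1}B_i$ is stochastic.

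Using $N=I+O(t)$ and $\eta\le t$, we find
$$
\begin{aligned}
B_{i-1}^{-1}B_i&=N+(I+Z_{i-1})^{-1}(NZ_i-Z_{i-1}N)\\
&=N+Z_i-Z_{i-1}+O(t\eta).
\end{aligned}
$$
Sum the $(1,3)$ entries over $i=1,\dots,m$. The terms $Z_i$ telescope, leaving
$$
0\le-m\gamma+O(\eta)+O(mt\eta).
$$
Since $mt=\alpha$, this gives $m\gamma=O(\eta)$. □

## 7. The Role of the Determinant Bound

One might hope to remove $\delta$ from Theorem 8, at least when the taxa are linked by chains of strongly correlated pairs. Taxa arranged in a cycle show that this is impossible.

**Proposition 14.** *For each $\kappa\ge2$ there is $\beta>0$ with the following property. For $n\ge5$, put $\varepsilon=2^{1-n/4}$ and $\delta=\kappa^{-\kappa}2^{-(\kappa-1)n/2}$. Then some $\delta$-regular probability distribution $X$ with Property (P4,$\varepsilon$) satisfies $\operatorname{dist}(X,E(\mathcal M))\ge\beta$ for all complex parameters on all trees.*

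*Proof.* Place the taxa on an $n$-cycle. Keep each edge independently with probability $\frac12$, and give each component an independent uniform base. Two taxa at distance $j\le n/2$ are connected with probability
$$
q_j=2^{-j}+2^{j-n}-2^{-n}\ge2^{-n/2}.
$$
Their marginal is (12) with $q=q_j$, so $X$ is $\delta$-regular. The $q_j$ decrease with $j$, and $q_1-q_2\ge\frac3{16}$.

A quartet cuts the cycle into four arcs, one of which has at least $n/4$ edges. Deleting that arc affects the connections among the four taxa only if all its edges were kept. What remains is a Markov chain along a path, which is a stochastic quartet model. This proves (P4,$\varepsilon$).

An internal edge of any tree splits the taxa into two sets of size at least 2. Two disjoint edges $\{a,c\}$ and $\{b,d\}$ of the cycle cross this split, say with $a,b$ on the same side. Since $n\ge5$, the pairs $\{a,d\}$ and $\{b,c\}$ are not both edges of the cycle. Hence
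$$
\det X_{ac}\det X_{bd}-\det X_{ad}\det X_{bc}\ge\kappa^{-2\kappa}q_1^{\kappa-1}\big(q_1^{\kappa-1}-q_2^{\kappa-1}\big),
$$
which is bounded below by a positive constant depending only on $\kappa$. By (1), this polynomial vanishes at $E(\mathcal M)$. It is Lipschitz on bounded sets, and the claim follows. □

In this example $\omega_\kappa(n,\varepsilon)\le4n2^{-n/4}$. Any factor replacing $\delta^{-k}$ in Theorem 8 must therefore be at least $\delta^{-1/(2\kappa-2)+o(1)}$ along these values of $\delta$. We have not determined the best exponent.

## 8. Geometric Viewpoint

Regard the quartet marginals of a distribution as a point $(X_Q)_Q$, with the norm $\max_Q\|X_Q\|_1$. Let $\mathcal L$ be the set of points each of whose coordinates comes from some stochastic quartet model. Let $\mathcal G\subseteq\mathcal L$ be the set of points that come from a single stochastic $n$-taxon model. The theorem of Allman and Rhodes says that the marginals of a nondegenerate array lie in $\mathcal G$ as soon as they lie in $\mathcal L$.

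Theorems 8 and 11 compare the distances to these two sets. Fix $\kappa$ and $\delta<\kappa^{-\kappa}$, and consider $\delta$-regular distributions. The largest possible ratio of the distance from $\mathcal G$ to the distance from $\mathcal L$ has order $\log n$ for two bases, and order $n$ for three or more. The lower bounds follow by taking $\varepsilon=n^{-2}$. In both cases, being within $\varepsilon$ of $\mathcal L$ guarantees a distance from $\mathcal G$ tending to zero precisely when $\varepsilon\log n\to0$.

## References

[AR04] E. S. Allman and J. A. Rhodes. Quartets and parameter recovery for the general Markov model of sequence mutation. *Appl. Math. Res. Express*, 2004(4):107–131, 2004.

[AR08] E. S. Allman and J. A. Rhodes. Phylogenetic ideals and varieties for the general Markov model. *Adv. in Appl. Math.*, 40:127–148, 2008.

[ART14] E. S. Allman, J. A. Rhodes, and A. Taylor. A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM J. Discrete Math.*, 28:736–755, 2014.

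[BBK21] E. Boix-Adserà, G. Bresler, and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969, 2021.

[BCV14] A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In *Proc. 27th Conference on Learning Theory*, 2014.

[BD86] H.-J. Bandelt and A. Dress. Reconstructing the shape of a tree from observed dissimilarity data. *Adv. in Appl. Math.*, 7:309–343, 1986.

[Bla53] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24:265–272, 1953.

[Bry05] D. Bryant. Extending tree models to splits networks. In *Algebraic Statistics for Computational Biology*. Cambridge University Press, 2005.

[BS95] H.-J. Bandelt and M. A. Steel. Symmetric matrices representable by weighted trees over a cancellative abelian monoid. *SIAM J. Discrete Math.*, 8:517–525, 1995.

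[Bun71] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.

[CF87] J. A. Cavender and J. Felsenstein. Invariants of phylogenies in a simple case with discrete states. *J. Classification*, 4:57–71, 1987.

[CGG01] M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 31:375–397, 2001.

[Cha96] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 137:51–73, 1996.

[DK09] J. Draisma and J. Kuttler. On the ideals of equivariant tree models. *Math. Ann.*, 344:619–644, 2009.

[Gro87] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, pages 75–263. Springer, 1987.

[KL12] S. Klaere and V. Liebscher. An algebraic analysis of the two state Markov model on tripod trees. *Math. Biosci.*, 237:38–48, 2012.

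[LC64] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35:1419–1455, 1964.

[MR06] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16:583–614, 2006.

[SS99] C. Semple and M. Steel. Tree representations of non-symmetric group-valued proximities. *Adv. in Appl. Math.*, 23:300–321, 1999.

[Ste94] M. Steel. Recovering a tree from the leaf colourations it generates under a Markov model. *Appl. Math. Lett.*, 7(2):19–24, 1994.

[YG24] J.-H. Yim and A. C. Gilbert. Fitting trees to $\ell_1$-hyperbolic distances. arXiv:2409.01010, 2024.

[ZS11] P. Zwiernik and J. Q. Smith. Implicit inequality constraints in a binary tree model. *Electron. J. Stat.*, 5:1276–1312, 2011.
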